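# Dimension-free Generalization Bounds for Adversarial Risk in Smoothed Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC-Bayesian certificates bound the adversarial risk of a stochastic network from its training data. They are informative only while the KL divergence between posterior and prior is below the sample size. We show that robustness can force this divergence to grow with the input dimension $d$, and that randomized smoothing cancels the growth. On a task that is robustly learnable from a constant number of examples, the usual certificate needs $\Omega(d)$ examples for every architecture and every fixed prior. It needs $\Omega(\sqrt d)$ examples even if the prior knows the data distribution. To overcome this barrier, we prove that the divergence of a smoothed classifier may be measured on a random subspace whose dimension does not depend on $d$. For a dense first layer with a Gaussian prior, this multiplies the KL term of that layer by a factor of order $1/d$, for every posterior. On the task above, the new certificate stays non-vacuous as $d\to\infty$ with the sample size fixed. The multiplier is of optimal order, and no such reduction is valid without smoothing.

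## 1 INTRODUCTION

A robustness certificate is most useful when it covers unseen data. Following Dziugaite and Roy (2017), Mustafa et al. (2024) obtained non-vacuous certificates of this kind for stochastic neural networks. They verify the training points by randomized smoothing (Cohen et al., 2019) and pass to the population by a PAC-Bayes bound. The two steps do not interact, so the complexity term is the usual $\mathrm{KL}/n$.

That work also points to a difficulty. A small KL term requires noisy weights, and Mustafa et al. prove that weight noise increases the adversarial loss of a linear model. They suggest that smoothing eases this conflict. They also report that on CIFAR-10, training from a data-independent prior did no better than chance. This leaves two questions. How much KL divergence does robustness require? Does smoothing help generalization, or only verification?

In this paper, we give a sharp answer to both in terms of the input dimension. For two Gaussian classes in $\mathbb R^d$, every robust posterior is at divergence $\Omega(d)$ from any fixed prior, whatever the architecture. Smoothing does not lower this cost. However, a smoothed classifier does not have to pay it in the generalization bound. Suppose the inputs have norm at most $B$, the attack radius is $R$, the noise level is $\sigma$, and the training points are verified at radius $R+\Delta$. Then the KL term of a dense first layer can be multiplied by

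$$\widetilde O\left(\frac{(B+R+\sigma)^2}{\Delta^2\,d}\right).$$

The classifier, the prior and the verification procedure are unchanged. The resulting certificate can be non-vacuous when the KL divergence exceeds the sample size by an arbitrary factor.

Our approach rests on one geometric fact. A single random subspace of dimension about $B^2/\sigma^2$, drawn without looking at the data, contains an almost exact sample of $\mathcal N(x,\sigma^2I)$ for each input $x$. A smoothed classifier therefore depends on its base network only through low-dimensional random restrictions.

## 2 RELATED WORK

We group the related work by its role in our results.

**Adversarial Generalization** Norm-based bounds for deterministic networks were proved by Yin et al. (2019), Awasthi et al. (2020), Mustafa et al. (2022) and Xiao et al. (2024). The last of these depends only logarithmically on $d$, but uses entrywise $\ell_1$ norms and a product of spectral norms. Viallard et al. (2021) and Mustafa et al. (2024) give PAC-Bayes bounds with the full KL term. Montasser (2026) and Hanneke and Shaeiri (2026) show that VC classes are robustly learnable with sample complexity linear in the VC dimension. Those results concern particular learning rules, whereas we certify arbitrary posteriors.

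**Noise And Complexity** The closest precursor of our bound is that of McAllester (2013), in which dropout multiplies the KL term by the probability of keeping a weight. Dropout hides weights explicitly. We show that additive input noise, which involves every weight, has the same effect. For a single neuron, our bound has the form of a margin bound (Langford and Shawe-Taylor, 2002). He and Goldfeld (2024) study contraction of mutual-information bounds under injected noise.

**Random Subspaces** Arriaga and Vempala (2006) use random projections to learn with margins, and Chandrasekaran et al. (2024) use them for smoothed concepts of low intrinsic dimension. Ghazi et al. (2018) reduce the dimension of functions on Gaussian space by a random linear substitution. Klartag and Regev (2011) prove by hypercontractivity that random subspaces sample small subsets of the sphere accurately. Our Lemma 2 is a Gaussian second-moment version of their idea.

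**Lower Bounds** Livni and Moran (2020) show that PAC-Bayes bounds cannot explain the learning of thresholds. Ghazi et al. (2021) show that robustness and privacy together force a dimension dependence for halfspaces. Our Theorem 2 uses the Gaussian model of Schmidt et al. (2018) and, as in Bubeck and Sellke (2021), concentration of Lipschitz functions. Its second part is a high-probability analogue of the data-processing argument of Feldman et al. (2025). Proposition 1 adapts an idea of Magen and Shamir (2023).

## 3 DIMENSION-FREE GENERALIZATION BOUNDS FOR SMOOTHED NETWORKS

Section 3.1 fixes the notation, Section 3.2 states the main bound, and Section 3.3 explains how to evaluate it. All proofs are in Appendix A.

### 3.1 Problem Setting

Let $P$ be an unknown distribution on $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite, and let $S$ be an i.i.d. sample of size $n\ge8$. Norms are Euclidean, and $\Phi$ is the standard normal CDF. Parameter spaces are standard Borel, and all losses are assumed measurable.

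A base classifier $h(W;\cdot)$ has parameters $W$. Its smoothed version is

$$g(W;x):=\arg\max_y\Pr[h(W;x+\sigma\epsilon)=y],\qquad\epsilon\sim\mathcal N(0,I_d).$$

The adversarial loss $\ell_{\rm adv}(x,y,W)$ is $1$ if $g(W;z)\ne y$ for some $z$ with $\|z-x\|<R$, and $0$ otherwise. In particular, the attacker knows $W$. For a posterior $Q$ and a loss $\ell$, we write $L(Q,\ell)$ and $\widehat L(Q,S,\ell)$ for the population and empirical risks averaged over $W\sim Q$.

**Definition 1** (Certified Loss)**.** Fix $B>0$ and let $q_W(x,y):=\Pr[h(W;x+\sigma\epsilon)\ne y]$. For $r>0$, define

$$\ell_r(x,y,W):=\begin{cases}0&\text{if }\|x\|\le B\text{ and }q_W(x,y)\le\Phi(-r/\sigma),\\1&\text{otherwise.}\end{cases}$$

Inputs of norm above $B$ count as errors, so we need no assumption on $P$. Theorem 3 gives $\ell_{\rm adv}\le\ell_R$.

Let $\mathrm{KL}^{-1}(q,c):=\sup\{p\in[0,1]:\mathrm{KL}(q,p)\le c\}$, where $\mathrm{KL}(q,p)$ is the Bernoulli divergence. We set $\mathrm{KL}^{-1}(q,c):=1$ for $q>1$. In this notation, the certificate computed by Mustafa et al. (2024) is

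$$L(Q,\ell_{\rm adv})\le\mathrm{KL}^{-1}\Big(\widehat L(Q,S,\ell_R),\frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}{n}\Big),\tag{1}$$

with $B=\infty$.

### 3.2 PAC-Bayesian Bounds On A Random Subspace

We replace the divergence in (1) by one that only sees the network on a random subspace.

**Definition 2** (Restricted Divergence)**.** Let $G\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. A *restriction* is a measurable map $(W,G)\mapsto W_G$ such that $h(W;Gc)$ is a measurable function of $(W_G,G,c)$, for $c\in\mathbb R^m$. Let $Q_G$ be the law of $W_G$ when $W\sim Q$ and $G$ is fixed. We define

$$\mathrm{KL}_m(Q\|Q^0):=\mathbb E_G\,\mathrm{KL}(Q_G\|Q^0_G).$$

By data processing, $\mathrm{KL}_m$ never exceeds $\mathrm{KL}$. The main result says that $m$ can be chosen independently of $d$.

**Theorem 1** (Main Result)**.** *There is a universal constant $C$ with the following property. Fix $B,R,\sigma>0$, a slack $0<\Delta\le\sigma^2/(\sigma+R)$, a tolerance $\alpha\in(0,\frac12]$, and an integer*

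$$m\ge C\Big(\frac{B+R+\sigma}{\Delta}\Big)^2\ln\frac1\alpha.$$

*Fix any base classifier, restriction and prior $Q^0$. With probability at least $1-\delta$ over $S$, every $Q$ satisfies*

$$L(Q,\ell_{\rm adv})\le\alpha+\mathrm{KL}^{-1}\Big(\widehat L(Q,S,\ell_{R+\Delta})+\alpha,\frac{\mathrm{KL}_m(Q\|Q^0)+\ln(2\sqrt n/\delta)}{n}\Big).\tag{2}$$

To see the gain, consider a network with a dense first layer,

$$h(W;z)=F(V;Az,z),\qquad W=(A,V).\tag{3}$$

The matrix $A$ has $d$ columns and finitely or countably many rows. The map $F$ is arbitrary, and $V$ collects all other parameters.

**Corollary 1.** *Under $Q^0$, let the entries of $A$ be independent Gaussians with arbitrary means and a common variance, independent of $V$. For a posterior $Q$, write $\mathrm{KL}(Q\|Q^0)=\mathrm{KL}_V+\mathrm{KL}_A$, where*

$$\mathrm{KL}_V:=\mathrm{KL}(Q_V\|Q^0_V),\qquad\mathrm{KL}_A:=\mathbb E_{V\sim Q_V}\mathrm{KL}(Q_{A|V}\|Q^0_A).$$

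*Then, for the restriction $W_G=(AG,V)$, every posterior satisfies*

$$\mathrm{KL}_m(Q\|Q^0)\le\mathrm{KL}_V+\frac md\,\mathrm{KL}_A.\tag{4}$$

The posterior need not be Gaussian or factorized. The prior mean may be learned on separate data. No weight norms, Lipschitz constants or widths appear.

For infinitely wide networks, the reduction reaches all layers. A fully connected, bias-free ReLU network of any depth has a Gaussian process as its limiting prior (Daniely et al., 2016; Lee et al., 2018). This process can be written as

$$f(z)=\|z\|\sum_{k\ge0}\sqrt{a_k}\,\big\langle W_k,(z/\|z\|)^{\otimes k}\big\rangle,$$

with summable $a_k\ge0$ and standard Gaussian tensors $W_k$. Reshape each $W_k$ with $k\ge1$ into a matrix with $d$ columns, and stack these matrices into $A$. Then $\operatorname{sign}f$ has the form (3), and $V$ is the single scalar $W_0$.

We outline the proof of Theorem 1. We build a test that distinguishes $q_W>\Phi(-R/\sigma)$ from $q_W\le\Phi(-(R+\Delta)/\sigma)$ and evaluates $h$ only on the range of $G$. The test splits the smoothing noise into two parts. A small part moves $x$ into a random subspace. The rest is averaged over a second random subspace, and hypercontractivity shows that this average is accurate even when $q_W$ is exponentially small. The outcome of the test is a loss that depends on $W$ only through $W_G$. We apply the PAC-Bayes theorem to that loss.

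**Comparison To Related Work** Table 1 compares (2) with (1). The intuition for the gap is as follows. A noisy input has norm at least about $\sigma\sqrt d$, so weight noise of standard deviation $s$ disturbs a neuron by about $s\sigma\sqrt d$. Accuracy then requires $s$ of order $1/\sqrt d$, which makes $\mathrm{KL}_A$ proportional to $d$. The multiplier $m/d$ removes this factor.

| | This work | Bound (1) |
|---|---|---|
| Divergence | $\mathrm{KL}_V+\widetilde O\big(\frac{(B+R+\sigma)^2}{\Delta^2d}\big)\mathrm{KL}_A$ | $\mathrm{KL}_V+\mathrm{KL}_A$ |
| Radius verified on $S$ | $R+\Delta$ | $R$ |
| Sample size, fixed prior | $\widetilde O(1/\gamma^2)$ | $\Omega(d)$ |
| Sample size, prior depending on $P$ | $\widetilde O(1/\gamma^2)$ | $\Omega(\sqrt d/\gamma)$ |

Table 1: The two certificates. The last two rows refer to the task of Section 4.1, with fixed margin $\gamma$ and large $d$.

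**On The Necessity Of Smoothing** One might expect robustness alone to justify (4). The next proposition shows that it does not, even if robustness is verified exactly.

**Proposition 1.** *For every $d$ there are a network (3) with no parameters $V$, a prior as in Corollary 1, and a distribution on $\{\|x\|\le2\}$ with the following property. Every sample of size $n\le(d-1)/10$ admits a Gaussian posterior $Q$ with $\mathrm{KL}(Q\|Q^0)\le5000d$ such that, with probability at least $1-e^{-d/8}$ over $W\sim Q$:*

- *the unsmoothed network $h(W;\cdot)$ is correct within distance $1/10$ of every training point;*
- *its population risk, without any attack, is at least $0.9$.*

Take $n=\lfloor(d-1)/10\rfloor$, so that $\mathrm{KL}/n$ is bounded. For unsmoothed networks, a bound of the form (2) is then false for every multiplier of $\mathrm{KL}_A$ that tends to zero with $d$.

### 3.3 Computing The Certificate

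The random subspace appears only in the analysis. For diagonal Gaussian posteriors, the right side of (4) has a closed form. The empirical term of (2) is the output of the usual Monte Carlo certification at radius $R+\Delta$, with inputs of norm above $B$ counted as errors. Since $\mathrm{KL}^{-1}$ is monotone, any upper confidence bound on this term may be substituted.

Our value of $C$ is large. A simpler certificate has small explicit constants. Let $\ell_{\rm noise}$ equal $q_W(x,y)$ if $\|x\|\le B$, and $1$ otherwise.

**Proposition 2.** *Let $\alpha\in(0,1)$ and $m\ge1+\big(B/\sigma+1+2\sqrt{\ln(1/\alpha)}\big)^2$. With probability at least $1-\delta$, every $Q$ satisfies*

$$\Phi(-R/\sigma)L(Q,\ell_{\rm adv})\le L(Q,\ell_{\rm noise})\le\alpha+\mathrm{KL}^{-1}\Big(\widehat L(Q,S,\ell_{\rm noise})+\alpha,\frac{\mathrm{KL}_m(Q\|Q^0)+\ln(2\sqrt n/\delta)}{n}\Big).$$

This version loses the factor $1/\Phi(-R/\sigma)$, which is exponential in $R^2/\sigma^2$. Theorem 1 avoids that loss.

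## 4 LOWER BOUNDS

In this section, we show that no choice of architecture or fixed prior lets (1) match Theorem 1, and that our multiplier cannot be improved.

### 4.1 Robustness Forces A Large KL Divergence

Fix $\gamma\in(0,1]$ and draw $\theta\sim\mathcal N(0,\frac{\gamma^2}{d}I)$. The task $P_\theta$ has a uniform label $y\in\{\pm1\}$ and input $x\sim\mathcal N(y\theta,\frac1dI)$. The attack radius is $R=\gamma/4$. In the next theorem, $g(W;\cdot)$ may be any family of classifiers, smoothed or not.

**Theorem 2.** *Let $\kappa\in(0,\frac12)$. In each of the two cases below, with probability at least $1-2e^{-D}$ over $\theta$ and the data,*

$$L(Q,\ell_{\rm adv})\le\tfrac12-\kappa\quad\Longrightarrow\quad\mathrm{KL}(Q\|Q^0)\ge\kappa D-2.$$

*(i) The prior is fixed, or is trained on $n_0\le\kappa^2/(256\gamma^2)$ examples. Here $D=\kappa^2d/256$, and the implication holds for all $Q$ simultaneously.*

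*(ii) The prior is any function of $\theta$, the posterior is any function of $S$, and all of them have densities with respect to a common $\sigma$-finite measure. Here $D=\kappa^2d/(256(1+n\gamma^2))$.*

The right side of (1) is at least $1-e^{-\mathrm{KL}(Q\|Q^0)/n}$. It can therefore beat chance only if the divergence is below $n\ln2$. For fixed $\kappa$, certifying a risk of $\frac12-\kappa$ by (1) requires $n=\Omega(d)$ in case (i) and $n=\Omega(\min\{d,\sqrt d/\gamma\})$ in case (ii). A prior learned on separate data escapes case (i) only with $\Omega(1/\gamma^2)$ examples, which is the order needed to solve the task outright.

### 4.2 Our Certificate Succeeds On The Same Task

**Proposition 3.** *Let $h(A;z)=\operatorname{sign}\langle A,z\rangle$, $Q^0=\mathcal N(0,\frac{\gamma^2}dI)$ and $Q=\mathcal N(\frac1n\sum_iy_ix_i,\frac{\gamma^2}dI)$. Set $\sigma=\gamma/4$, $\Delta=\gamma/8$, $B=2$ and $\alpha=1/n$, and take the least admissible $m$. Fix $n\ge\max\{8,1/\gamma^2\}$. With probability tending to one as $d\to\infty$, the right side of (2) is*

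$$O\Big(\frac{\ln(n/\delta)}{\gamma^2n}\Big).$$

In this limit $\mathrm{KL}(Q\|Q^0)/n\to\infty$, so (1) tends to $1$ for the same classifier and prior.

### 4.3 The Multiplier Is Optimal

**Proposition 4.** *Fix $B,R,\sigma,\Delta>0$ and $n\le B^2/(18\Delta^2)$. For each $d\ge10n$ there are a distribution on $\{\|x\|\le B\}$ and a single neuron with a prior as in Corollary 1 such that every sample admits a Gaussian posterior with*

$$\mathrm{KL}(Q\|Q^0)\le\frac{9nd\Delta^2}{B^2},\qquad\widehat L(Q,S,\ell_{R+\Delta})=o(1),\qquad L(Q,\ell_{\rm adv})\ge0.9-o(1),$$

*as $d\to\infty$.*

Suppose that (2) held with $\alpha=0.1$ and with $\lambda\,\mathrm{KL}_A$ in place of $\mathrm{KL}_m$. Let $B/\Delta$ be large enough that some admissible $n$ has $\ln(2\sqrt n/\delta)\le n/10$. Since $\mathrm{KL}(0.1,0.8)>1.1$, Proposition 4 forces $\lambda\ge B^2/(9\Delta^2d)$ for large $d$. This matches $m/d$ up to a constant whenever $R+\sigma\le B$.

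### 4.4 Limitations

Our results are theoretical. The constant in Theorem 1 is too large to improve the published certificates on MNIST or CIFAR-10. Theorem 1 covers every architecture, but we prove a reduction of the divergence only for the matrix $A$ in (3). We claim none for convolutional layers or for the hidden layers of finite networks.

## A MISSING PROOFS

### A.1 Proof Of Theorem 1

The proof uses three lemmas. The first places Gaussian noise inside a subspace that does not depend on the input.

**Lemma 1.** *Let $\tau,t>0$, $\|x\|\le B$ and $j\ge1+(B/\tau+1+t)^2$. Let $G\in\mathbb R^{d\times j}$ and $\xi\in\mathbb R$ be independent and standard Gaussian. There are measurable functions $c\in\mathbb R^j$ and $Z\in\mathbb R^d$ of $(x,G,\xi)$ such that*

$$Z\sim\mathcal N(x,\tau^2I),\qquad\Pr[Gc\ne Z]\le e^{-t^2/4}.$$

*Proof.* Let $u=x/\|x\|$, or any fixed unit vector if $x=0$. Put

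$$v=G^\top u,\qquad G_\perp=(I-uu^\top)G,\qquad b=\|x\|+\tau\xi.$$

Then $v$, $G_\perp$ and $b$ are independent, and $v\sim\mathcal N(0,I_j)$. Choose a unit vector $v'\perp v$ measurably in $v$. If $|b|\le\tau\|v\|$, set

$$c=\frac b{\|v\|^2}v+\sqrt{\tau^2-\frac{b^2}{\|v\|^2}}\;v'.$$

Otherwise set $c=\tau e_1$. In both cases $\|c\|=\tau$, and $c$ depends only on $(v,b)$.

Define $Z=bu+G_\perp c$. Given $(v,b)$, the vector $G_\perp c$ has law $\mathcal N(0,\tau^2(I-uu^\top))$. This law does not depend on $(v,b)$, so $Z\sim\mathcal N(x,\tau^2I)$. Also, $Gc=\langle v,c\rangle u+G_\perp c$ equals $Z$ whenever $|b|\le\tau\|v\|$.

That condition can fail only if $\|v\|-|\xi|<B/\tau$. The left side is a $\sqrt2$-Lipschitz function of $(v,\xi)$. Its mean is at least $\sqrt{j-1}-1\ge B/\tau+t$, because $\operatorname{Var}\|v\|\le1$. Lemma 4 gives the claimed probability. □

The second lemma shows that a random affine subspace estimates a small Gaussian measure with small relative error.

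**Lemma 2.** *Let $\Lambda\ge1$, $\beta\in(0,1]$, $a=\beta^2/(2\Lambda)$ and $j\ge4\Lambda^2/\beta^2$. Let $E\subseteq\mathbb R^d$ have standard Gaussian measure $q\ge e^{-\Lambda}$. For independent standard Gaussian $\epsilon\in\mathbb R^d$ and $G\in\mathbb R^{d\times j}$, define*

$$\hat q_E:=2^{-j}\sum_{c\in\{\pm1/\sqrt j\}^j}\mathbb I\big(\sqrt a\,\epsilon+\sqrt{1-a}\,Gc\in E\big).$$

*Then $\mathbb E\hat q_E=q$ and $\operatorname{Var}\hat q_E\le160\beta^2q^2$.*

*Proof.* Each vector in the sum is standard Gaussian, which gives the mean.

For $s\in[-1,1]$, let $q^2\Psi(s)$ be the probability that two $s$-correlated standard Gaussian vectors both lie in $E$. By Lemma 5, $\Psi(s)=\sum_kw_ks^k$ with $w_0=1$ and $w_k\ge0$, and

$$\Psi(s)\le q^{-2s/(1+s)}\le e^{2\Lambda s}\qquad(0\le s\le1).$$

Taking $s=1/(2\Lambda)$ gives $\sum_kw_k(2\Lambda)^{-k}\le e$. In particular, $w_1\le4\Lambda$.

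Write $u=2\Lambda s$. If $|u|\le1$, then $\sum_{k\ge2}w_k|s|^k\le eu^2$. If $|u|>1$, the same sum is at most $\Psi(|s|)\le e^{|u|}$. Hence, for all $s\in[-1,1]$,

$$\Psi(s)\le1+w_1s+e\,u^2e^{|u|}.\tag{5}$$

The vectors indexed by $c$ and $c'$ have correlation $s=a+(1-a)\langle c,c'\rangle$. For independent uniform $c,c'$ we therefore have $\mathbb E\hat q_E^2=q^2\,\mathbb E\Psi(s)$ and $\mathbb Es=a$.

Let $v=2\Lambda\langle c,c'\rangle$. This is a Rademacher sum of variance at most $\beta^2$, so $\mathbb Ev^4\le3\beta^4$ and $\mathbb Ee^{2|v|}\le2e^2$. Since $|u|\le\beta^2+|v|$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,u^2e^{|u|}\le(\mathbb Eu^4)^{1/2}(\mathbb Ee^{2|u|})^{1/2}\le(1+3^{1/4})^2\beta^2\cdot\sqrt2e^2\le57\beta^2.$$

By (5), $\mathbb E\Psi(s)-1\le2\beta^2+57e\beta^2\le160\beta^2$. □

The third lemma combines the two into a test. Write $\rho=R/\sigma$, $q_0=\Phi(-\rho)$ and $q_1=\Phi(-\rho-\Delta/\sigma)$.

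**Lemma 3.** *Under the assumptions of Theorem 1, there is a measurable function $\ell'(x,y,G,W_G)\in[0,1]$ such that, for all $W$, $y$ and $\|x\|\le B$,*

$$q_W(x,y)\ge q_0\ \Rightarrow\ \mathbb E_G\ell'\ge1-\alpha,\qquad q_W(x,y)\le q_1\ \Rightarrow\ \mathbb E_G\ell'\le\alpha.$$

*Proof.* We proceed in three steps.

*Parameters.* Let $\eta=(1+\rho)\Delta/\sigma$, so that $\eta\le1$. For $t\ge0$, the standard Mills ratio bounds give

$$\frac{1+t}3\le\max\{t,\sqrt{2/\pi}\}\le\frac{\Phi'(t)}{\Phi(-t)}\le1+t.$$

Integrating yields $\ln(q_0/q_1)\ge\eta/3$ and $\ln(1/q_1)\le3(1+\rho)^2=:\Lambda$. The first inequality implies

$$(q_0-q_1)/2\ge\eta q_0/8.\tag{6}$$

Set $\beta=\eta/300$, $a=\beta^2/(2\Lambda)$ and $\tau=\sigma\sqrt a=\Delta/(300\sqrt6)$. Let

$$j_1=1+\lceil(B/\tau+5)^2\rceil,\qquad j_2=\lceil4\Lambda^2/\beta^2\rceil=\lceil(1800(\sigma+R)/\Delta)^2\rceil.$$

*One trial.* Take disjoint blocks $G_1,G_2$ of $j_1$ and $j_2$ columns of $G$, and an independent $\xi\sim\mathcal N(0,1)$. Let $c_1$ and $Z$ be given by Lemma 1 for $(x,G_1,\xi)$, with $t=4$. The trial computes

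$$\tilde q=2^{-j_2}\sum_{c\in\{\pm1/\sqrt{j_2}\}^{j_2}}\mathbb I\big(h(W;G_1c_1+\sigma\sqrt{1-a}\,G_2c)\ne y\big),$$

and it rejects if $\tilde q>(q_0+q_1)/2$. Every query lies in the range of $G$, so the outcome depends on $W$ only through $W_G$.

Write $Z=x+\sigma\sqrt a\,\epsilon$. Then $\epsilon$ is standard Gaussian and independent of $G_2$. The set $E=\{e:h(W;x+\sigma e)\ne y\}$ has Gaussian measure $q_W(x,y)$. Except with probability $e^{-4}$, we have $G_1c_1=Z$ and hence $\tilde q=\hat q_E$.

If $q_W\ge q_0$, choose $E'\subseteq E$ of measure $q_0$, so that $\hat q_E\ge\hat q_{E'}$. If $q_W\le q_1$, choose $E'\supseteq E$ of measure $q_1$, so that $\hat q_E\le\hat q_{E'}$. Lemma 2 applies to $E'$ in both cases. By (6) and Chebyshev's inequality, the trial errs with probability at most

$$e^{-4}+\frac{160\beta^2q_0^2}{(\eta q_0/8)^2}<\frac14.$$

*Repetition.* Run $N=\lceil8\ln(1/\alpha)\rceil$ independent trials on disjoint columns of $G$. Since $\Delta\le\sigma$, we have $N(j_1+j_2)\le m$ for a suitable universal $C$. Let $\ell'$ be the probability, over the variables $\xi$, that more than half of the trials reject. By Hoeffding's inequality, at least half of the trials err with probability at most $e^{-N/8}\le\alpha$. □

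*Proof of Theorem 1.* Extend $\ell'$ by the value $1$ for $\|x\|>B$. If $\ell_{\rm adv}=1$, then $q_W>q_0$ by Theorem 3. Lemma 3 thus gives, for all $(x,y,W)$,

$$\ell_{\rm adv}-\alpha\le\mathbb E_G\ell'\le\ell_{R+\Delta}+\alpha.\tag{7}$$

Let $\bar Q$ be the law of $(G,W_G)$ when $W\sim Q$ is independent of $G$, and define $\bar Q^0$ in the same way. The measure $\bar Q^0$ does not depend on $S$. By the chain rule, $\mathrm{KL}(\bar Q\|\bar Q^0)=\mathrm{KL}_m(Q\|Q^0)$.

Apply Theorem 4 with loss $\ell'$ and prior $\bar Q^0$. By (7),

$$L(Q,\ell_{\rm adv})\le\alpha+L(\bar Q,\ell'),\qquad\widehat L(\bar Q,S,\ell')\le\widehat L(Q,S,\ell_{R+\Delta})+\alpha.$$

Monotonicity of $\mathrm{KL}^{-1}$ now gives (2). □

### A.2 Proof Of Corollary 1

The pair $(AG,V)$ is a restriction, because $h(W;Gc)=F(V;AGc,Gc)$. By data processing we may assume $m\le d$, and we may also assume that the divergence is finite. By the chain rule, it suffices to fix $V$ and prove that

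$$\mathbb E_G\,\mathrm{KL}\big(\mathrm{law}_{Q_{A|V}}(AG)\,\|\,\mathrm{law}_{Q^0_A}(AG)\big)\le\frac md\,\mathrm{KL}(Q_{A|V}\|Q_A^0).\tag{8}$$

We use the argument behind Han's inequality. Let $o_1,\dots,o_d$ be a uniformly random orthonormal basis. Let $K_j$ be the divergence between the posterior and prior laws of $(Ao_1,\dots,Ao_j)$, averaged over the basis. The divergence on the left of (8) depends only on the range of $G$, which is a uniform $m$-dimensional subspace. So the left side equals $K_m$, and the right side equals $(m/d)K_d$.

Under the prior, $Ao_1,\dots,Ao_d$ are independent for each fixed basis. Therefore

$$K_j-K_{j-1}=\mathbb E\,\mathrm{KL}\big(\mathrm{law}_{Q_{A|V}}(Ao_j\mid Ao_1,\dots,Ao_{j-1})\,\|\,\mathrm{law}_{Q_A^0}(Ao_j)\big).$$

By convexity of the divergence, dropping one conditioning variable cannot increase this quantity. The basis vectors are exchangeable, so the increments $K_j-K_{j-1}$ are nondecreasing in $j$. Since $K_0=0$, we obtain $K_m\le(m/d)K_d$. □

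### A.3 Proof Of Proposition 1

Let $x$ be uniform on the points $x_i=e_i+e_d$, for $i\in[d-1]$, and let $y=+1$. By a volume comparison, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Assign a different such point $v_T$ to each $T\subseteq[d-1]$.

The first layer has $2d$ rows. The fixed map $F$ finds the nearest point of the form $(x_i,v_T)$ and outputs $+1$ exactly when $i\in T$. This rule is the sign of a difference of two maxima of affine functions, so a fixed ReLU network computes it.

The prior mean is the map $z\mapsto(z,0)$, and the variance is $s^2=10^{-4}/d$. Let $T$ be the set of indices in the sample. The posterior has the same variance and mean $z\mapsto(z,z_dv_T)$. Its divergence is $\|v_T\|^2/(2s^2)\le5000d$.

The posterior mean has operator norm at most $\sqrt2$. By Lemma 4, the weight noise has operator norm at most $3s\sqrt d=0.03$ with probability at least $1-e^{-d/8}$. On this event, for every $i$ and every $z$ with $\|z-x_i\|\le0.1$,

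$$\|Az-(x_i,v_T)\|\le0.1\sqrt2+0.03(\sqrt2+0.1)<\tfrac14.$$

The candidate points are $1/2$-separated, so $F$ recovers $(i,T)$. The network is therefore correct on the whole ball around $x_i$ if $i\in T$, and wrong at $x_i$ otherwise. Finally, $|T|\le(d-1)/10$. □

### A.4 Proof Of Proposition 2

Theorem 3 gives $\Phi(-R/\sigma)\ell_{\rm adv}\le\ell_{\rm noise}$, which is the first inequality. For the second, apply Lemma 1 with $\tau=\sigma$, $j=m$ and $t=2\sqrt{\ln(1/\alpha)}$. Let $\ell'=\Pr_\xi[h(W;Gc)\ne y]$ if $\|x\|\le B$, and $\ell'=1$ otherwise. Then $|\mathbb E_G\ell'-\ell_{\rm noise}|\le\alpha$. Use this in place of (7) in the proof of Theorem 1. □

### A.5 Proof Of Theorem 2

We first turn robustness into a Lipschitz condition. For a parameter $w$, let $X_w^\pm=\{z:g(w;z)=\pm1\}$. Let $f_w(x)$ be

$$\big(\operatorname{dist}(x,X_w^-)-\operatorname{dist}(x,X_w^+)\big)/R,$$

clipped to $[-1,1]$. This function is $1/R$-Lipschitz. The claim is immediate for two points of the same class. A segment between the two classes contains a point in the closure of both, which gives the remaining case.

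If $\ell_{\rm adv}(x,y,w)=0$, then $yf_w(x)=1$. Hence $yf_w(x)\ge1-2\ell_{\rm adv}(x,y,w)$. Define

$$H_w(\theta):=\mathbb E_{P_\theta}[yf_w(x)]=\tfrac12\mathbb E\big[f_w(\theta+\epsilon/\sqrt d)-f_w(-\theta+\epsilon/\sqrt d)\big].$$

The function $H_w$ is odd, bounded by $1$, and $1/R$-Lipschitz. Recall that $R=\gamma/4$. If $\zeta\sim\mathcal N(0,s^2I)$ with $s^2\le\gamma^2/d$, then Lemma 4 gives

$$\Pr[H_w(\zeta)\ge t]\le e^{-t^2d/32}\qquad(t>0).\tag{9}$$

Let $\mathcal A_\theta=\{w:H_w(\theta)\ge\kappa\}$. If $L(Q,\ell_{\rm adv})\le\frac12-\kappa$, then $\mathbb E_QH_W(\theta)\ge2\kappa$, and so

$$Q(\mathcal A_\theta)\ge\kappa.\tag{10}$$

We also use the Gaussian conditioning formula. Given $k$ examples, we can write

$$\theta=\frac\gamma{\sqrt d}\Big(r_kU+\sqrt{1-r_k^2}\,U'\Big),\qquad r_k^2=\frac{k\gamma^2}{1+k\gamma^2}.\tag{11}$$

Here $U$ and $U'$ are standard Gaussian, $r_kU$ is determined by the examples, and $U'$ is independent of them.

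*Case (i).* Take $k=n_0$, so that $r_k\le\kappa/16$. Except with probability $e^{-d/2}\le e^{-D}$, we have $\|U\|\le2\sqrt d$. The first term of (11) then has norm at most $\kappa R/2$.

Condition on such examples, which also fixes $Q^0$. By (9) with $t=\kappa/2$, each $w$ lies in $\mathcal A_\theta$ with probability at most $e^{-2D}$. By Fubini's theorem and Markov's inequality, $Q^0(\mathcal A_\theta)\le e^{-D}$ except with probability $e^{-D}$. Every $Q$ that satisfies (10) then has

$$\mathrm{KL}(Q\|Q^0)\ge Q(\mathcal A_\theta)\ln\frac1{Q^0(\mathcal A_\theta)}-\ln2\ge\kappa D-\ln2.$$

*Case (ii).* Let $p_S$ and $p^0_\theta$ be the posterior and prior densities with respect to the common measure $\nu$. Define

$$J:=\int_{\mathcal A_\theta}\sqrt{p_S\,p_\theta^0}\,d\nu,\qquad\varphi_w(\theta):=\mathbb I(H_w(\theta)\ge\kappa)\sqrt{p^0_\theta(w)}.$$

Put $b=1+r_n^2$, so that $\frac1b-\frac12\ge(1-r_n^2)/4$. By (11), Lemma 5, Hölder's inequality and (9),

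$$\big\|\mathbb E[\varphi_w(\theta)\mid S]\big\|_2\le\|\varphi_w\|_b\le\big(e^{-\kappa^2d/32}\big)^{\frac1b-\frac12}\big(\mathbb Ep_\theta^0(w)\big)^{1/2}\le e^{-2D}\big(\mathbb Ep_\theta^0(w)\big)^{1/2}.$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb EJ\le e^{-2D}\int\big(\mathbb Ep_S(w)\big)^{1/2}\big(\mathbb Ep^0_\theta(w)\big)^{1/2}d\nu(w)\le e^{-2D}.$$

Thus $J\le e^{-D}$ except with probability $e^{-D}$.

Now assume (10) and let $K=\mathrm{KL}(Q\|Q^0)$ be finite. Since $\ln t\le t$, the integral of $p_S\ln(p^0_\theta/p_S)$ over the complement of $\mathcal A_\theta$ is at most $1$. Hence

$$\int_{\mathcal A_\theta}p_S\ln(p_S/p_\theta^0)\,d\nu\le K+1.$$

Jensen's inequality under $Q(\cdot\mid\mathcal A_\theta)$ gives $J\ge\kappa\,e^{-(K+1)/(2\kappa)}$. Combining the two bounds on $J$, we obtain

$$K\ge2\kappa D+2\kappa\ln\kappa-1\ge\kappa D-2.\qquad\square$$

### A.6 Proof Of Proposition 3

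The parameters satisfy $\Delta=\sigma^2/(\sigma+R)$ and $m=O(\gamma^{-2}\ln n)$. Write $y_ix_i=\theta+\epsilon_i/\sqrt d$ and $A=\frac1n\sum_iy_ix_i+\gamma\epsilon_0/\sqrt d$, with independent standard Gaussian $\epsilon_0,\dots,\epsilon_n$. As $d\to\infty$, the law of large numbers gives the following limits in probability:

$$y_i\langle A,x_i\rangle\to\gamma^2+\tfrac1n,\quad\|A\|^2\to2\gamma^2+\tfrac1n,\quad\|x_i\|^2\to1+\gamma^2,\quad\frac{\mathrm{KL}(Q\|Q^0)}d\to\frac{\gamma^2+1/n}{2\gamma^2}\le1.$$

For a linear classifier, $q_W(x,y)=\Phi\big(-y\langle A,x\rangle/(\sigma\|A\|)\big)$. The limit of $y_i\langle A,x_i\rangle/\|A\|$ is at least $\gamma/\sqrt3$, which exceeds $R+\Delta=3\gamma/8$. So $\widehat L(Q,S,\ell_{R+\Delta})\to0$ in probability. By Corollary 1, $\mathrm{KL}_m\le2m$ with probability tending to one. The claim follows from the standard estimate $\mathrm{KL}^{-1}(q,c)\le q+\sqrt{2qc}+2c$. □

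### A.7 Proof Of Proposition 4

Let $x$ be uniform on $\{Be_1,\dots,Be_{10n}\}$, and let $y=+1$. Take

$$h(A;z)=\operatorname{sign}(\langle A,z\rangle+R-\Delta),\qquad Q^0=\mathcal N(0,I/d).$$

Let $T$ be the set of indices in the sample, and put $\mu=\frac{3\Delta}B\sum_{i\in T}e_i$. Then $\|\mu\|^2\le9n\Delta^2/B^2\le\frac12$. The posterior $Q=\mathcal N\big(\mu,(1-\|\mu\|^2)I/d\big)$ satisfies

$$\mathrm{KL}(Q\|Q^0)=-\frac d2\ln(1-\|\mu\|^2)\le d\|\mu\|^2\le\frac{9nd\Delta^2}{B^2}.$$

Smoothing leaves a halfspace unchanged away from its boundary. Both $\ell_{\rm adv}$ and $\ell_{R+\Delta}$ are determined by the signed distance $(\langle A,x\rangle+R-\Delta)/\|A\|$. As $d\to\infty$, we have $\|A\|\to1$ in probability. The signed distance then tends to $R+2\Delta$ at the training points and to $R-\Delta$ at all other points of the support. The other points have total mass at least $0.9$. □

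## B BACKGROUND RESULTS

We collect the published results used above.

**Theorem 3** (Cohen et al., 2019)**.** *If $R>0$ and $q_W(x,y)\le\Phi(-R/\sigma)$, then $g(W;z)=y$ whenever $\|z-x\|<R$.*

**Theorem 4** (Maurer, 2004)**.** *Let $\ell$ take values in $[0,1]$, let $Q^0$ be independent of $S$, and let $n\ge8$. With probability at least $1-\delta$, every $Q$ satisfies*

$$\mathrm{KL}\big(\widehat L(Q,S,\ell),L(Q,\ell)\big)\le\frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}n.$$

**Lemma 4** (Gaussian Concentration; Boucheron et al., 2013; Davidson and Szarek, 2001)**.** *If $f$ is $\lambda$-Lipschitz and $Z$ is a standard Gaussian vector, then $\operatorname{Var}f(Z)\le\lambda^2$ and*

$$\Pr[f(Z)\ge\mathbb Ef(Z)+t]\le e^{-t^2/(2\lambda^2)}\qquad(t>0).$$

*A standard Gaussian $k\times d$ matrix has operator norm at most $\sqrt k+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.*

**Lemma 5** (Hermite Expansion And Hypercontractivity; Nelson, 1973)**.** *Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $sI$, and let $f$ be square-integrable. Then $\mathbb Ef(Z)f(Z')=\sum_{k\ge0}w_ks^k$, where the $w_k\ge0$ do not depend on $s$ and $w_0=(\mathbb Ef)^2$. For $s\in[0,1]$,*

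$$\big\|\mathbb E[f(Z)\mid Z']\big\|_2\le\|f\|_{1+s^2},\qquad\mathbb Ef(Z)f(Z')\le\|f\|_{1+s}^2.$$
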